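# Arcsine law and deconfinement of the modular energies of disordered Lindbladian fermions at few channels per level

Claude

*Autonomous unpublished manuscript*

## Abstract

Random gain and loss give the natural orbitals of a free-fermion system unequal occupations. With many channels per level the differences are small, and the modular energies $\beta$, the log-odds of the occupations, are confined to a narrow interval. We ask how large the differences become when the baths are impedance matched to the system. We take $N$ levels and $K$ Gaussian channels of fixed strength, $1\ll K\ll N$, and any Hamiltonian, independent of the channels, whose density of states converges on the scale $K/N$. We prove that the limiting distribution of the occupations at each energy solves one scalar equation, in which the Hamiltonian enters only through the transmission coefficients of the baths.

For a source and a drain with equal channel numbers the solution is elementary. It is a semicircle at weak coupling and the arcsine law at matching. For a GUE Hamiltonian the limiting density of the modular energies has a weak–strong coupling duality, and its support is unbounded exactly when one of the two baths is self-dual. Maximised over all densities of states, this density has the tail $8\cosh(\beta_0/2)\,e^{-|\beta|/2}/(\pi|\beta|)$, where $e^{\beta_0}$ is the ratio of the loss and gain rates. At equal rates the limiting entropy per mode is at least $2\ln2-1$.

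## 1 Introduction

A quadratic Lindbladian drives free fermions to a Gaussian state [1]. Such a state is a product over natural orbitals, with occupations $n_j$ and modular energies $\beta_j=\ln[(1-n_j)/n_j]$. Their distribution fixes the entropy and the statistics of the particle number. The simplest setting in which to look for it is a zero-dimensional grain with random gain and loss channels [2,3].

Parfenov and Burmistrov [4] found this distribution for a large number $m$ of channels per level. The occupations then fluctuate weakly, and the steady-state equation can be linearised in the bath noise. The width is of order $m^{-1/2}$ and grows with the total rate $s$ of gain and loss. At leading order no Hamiltonian extends the support further than $2\sqrt{2/m}$ from its centre. Their asymptotic bound for finite $m$ requires $m>1$.

A quantum dot is in the opposite situation, with many channels but far more levels. Here scattering theory describes a channel by a transmission coefficient $T$ [5]. This coefficient is small at weak coupling, reaches one when the channel is matched to the grain, and decreases again at stronger coupling [6]. Matching has no counterpart in the expansion in $m^{-1/2}$. It suggests a question: how close to empty or full can matched baths drive the natural orbitals, and which Hamiltonian does this best?

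In this paper we answer the question for the limiting density

$$
\varrho_{\rm st}(\beta)=\lim_{N\to\infty}\frac1N\sum_{j=1}^N\delta(\beta-\beta_j).\tag{1}
$$

The channels have fixed strength, and their number $K$ diverges at any rate with $K/N\to0$. The density of states must converge after smoothing on the scale $K/N$. The occupations then have a spread of order one, so linearisation is not available. We show that their energy-resolved distribution nevertheless obeys a closed equation. It yields $\varrho_{\rm st}$ explicitly for the model of Refs. [2,4], together with the heaviest tail that any density of states can produce. It also proves, in this model, a semiclassical equation for the charge statistics of a cavity [7].

The paper is arranged in the following way. Section 2 defines the model, and Sec. 3 states the main result. The width and shape of the distribution are obtained in Sec. 4, and its tails in Sec. 5. Section 6 treats the number fluctuations and the entropy. We compare with the literature in Sec. 7 and summarise in Sec. 8. The two theorems are proved in the Appendices.

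## 2 Model and the transmission coefficients

We couple $N$ fermionic modes with the Hamiltonian $\hat c^\dagger H_0\hat c$ to $L$ baths. Bath $\ell$ has $K_\ell$ channels of strength $\kappa_\ell>0$ and filling $f_\ell\in[0,1]$. We put $K=\sum_\ell K_\ell$ and write $\kappa$ and $f$ for the corresponding diagonal $K\times K$ matrices. Let $V$ be an $N\times K$ matrix of independent centred complex Gaussian entries of variance $1/N$, and let $B=V\sqrt{2\kappa}$. The loss matrix, the gain matrix and the effective Hamiltonian are

$$
\Gamma=B(1-f)B^\dagger,\qquad \tilde\Gamma=BfB^\dagger,\qquad H=H_0-\tfrac i2BB^\dagger .\tag{2}
$$

The matrix $C_{jk}=\langle\hat c_k^\dagger\hat c_j\rangle$ evolves by $\partial_tC=-i(HC-CH^\dagger)+\tilde\Gamma$ [1,2]. Starting from the vacuum it tends to

$$
C=\int_0^\infty dt\;e^{-iHt}BfB^\dagger e^{iH^\dagger t},\qquad 0\le C\le1 .\tag{3}
$$

If $H$ has no real eigenvalue, every initial state has this limit. The eigenvalues of $C$ are the $n_j$.

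The model of Refs. [2,4] has an empty drain and a full source with $M=mN$ channels each, and mean rates $\gamma$ and $\tilde\gamma$. We call it the *two-bath model*. It corresponds to

$$
K_1=K_2=M,\qquad f_1=0,\quad f_2=1,\qquad \kappa_1=\frac{\gamma}{2m},\quad\kappa_2=\frac{\tilde\gamma}{2m}.\tag{4}
$$

As in Ref. [4], $s=\gamma+\tilde\gamma$ and $\beta_0=\ln(\gamma/\tilde\gamma)$.

We take $N\to\infty$ under three assumptions.

**(a)** *The baths are fixed.* The numbers $L$, $\kappa_\ell$, $f_\ell$ do not depend on $N$, and $K_\ell/K\to p_\ell>0$.

**(b)** *There are many channels, but few per level.* That is, $K\to\infty$ and $\epsilon=K/N\to0$.

**(c)** *The density of states converges on the scale $\epsilon$.* The Hamiltonian is independent of $V$. With $g_N(\omega)=N^{-1}\operatorname{tr}(\omega-H_0)^{-1}$, there is a non-random probability density $\nu$ such that, in probability,

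$$
\int dE\,|\nu_N(E)-\nu(E)|\to0,\qquad \nu_N(E)=-\frac1\pi\operatorname{Im}g_N(E+i\epsilon).\tag{5}
$$

Since both densities are normalised, it suffices that $\nu_N(E)\to\nu(E)$ in probability for almost every $E$ with $\nu(E)>0$. Given (b), this holds for the Gaussian unitary ensemble (GUE), whose local semicircle law is valid in the bulk whenever $N\epsilon\to\infty$ [8]. It also holds for levels drawn independently from any density $\nu$: the mean of $\nu_N(E)$ tends to $\nu(E)$ almost everywhere, and its variance is at most this mean divided by $\pi K$.

For almost every $E$ we define

$$
g(E)=\int\frac{dE'\,\nu(E')}{E+i0-E'}=\lambda(E)-i\pi\nu(E),\qquad
T_\ell(E)=\frac{4\pi\kappa_\ell\,\nu(E)}{|1+i\kappa_\ell g(E)|^2}.\tag{6}
$$

The $T_\ell$ are the usual transmission coefficients [5]. The reflection probabilities are $R_\ell=1-T_\ell=|1-i\kappa_\ell g|^2/|1+i\kappa_\ell g|^2$. Bath $\ell$ is *matched* at the energy $E$ if $T_\ell(E)=1$, which means $\lambda(E)=0$ and $\pi\kappa_\ell\nu(E)=1$.

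## 3 The product equation for the occupations

### 3.1 The limiting distribution

**Theorem 1.** *For any $T_1,\dots,T_L\in(0,1]$ there is a unique probability measure $\mu$ on $[0,1]$ whose resolvent $G(z)=\int\mu(dn)/(z-n)$ satisfies*

$$
\prod_{\ell=1}^L\Big[1-T_\ell+T_\ell\,(z-f_\ell)\,G(z)\Big]^{p_\ell}=1\qquad\text{for all real } z>1.\tag{7}
$$

*Let $\mu_E$ be this measure for $T_\ell=T_\ell(E)$. Under assumptions (a)–(c), for every bounded Lipschitz function $\phi$ and every continuous function $h$,*

$$
\frac1N\operatorname{tr}\big[\phi(H_0)\,h(C)\big]\;\to\;\int dE\,\nu(E)\,\phi(E)\int\mu_E(dn)\,h(n)\qquad\text{in probability.}\tag{8}
$$

The choice $\phi=1$ gives the distribution of the $n_j$. A general $\phi$ shows from which part of the band the orbitals of a given occupation are built. The level statistics and the eigenvectors of $H_0$ do not appear, and neither does the rate at which $K$ grows.

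### 3.2 Origin of the equation

The proof occupies Appendices A–D. We outline it here.

A particle stays in the grain for a time of order $1/\epsilon$. The moments of $C$ are therefore determined by products of scattering matrices at energies a distance of order $\epsilon$ apart (Appendix A). On this scale their statistics depend on the Hamiltonian only through the number $g(E)$ (Appendix B). We may thus replace the grain, separately at each energy, by any system with the same local statistics.

We choose a stroboscopic system. In each period $K$ of its modes meet the baths at beam splitters of transmission $T_\ell$, and all modes are then mixed by a fixed Haar unitary matrix. The mixing leaves $\det(z-C)$ unchanged. To leading order, each beam splitter multiplies it by $1-T_\ell+T_\ell(z-f_\ell)G(z)$. In the steady state the determinant is the same after every period, so these factors multiply to one. This is Eq. (7) (Appendix C).

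The integrals are controlled by a weak uniform loss, which is removed at the end (Appendix D).

## 4 The width and the shape of the distribution

### 4.1 Mean and variance

The first two orders in $1/z$ of the logarithm of Eq. (7) give the mean and the variance of $\mu$,

$$
\bar n=\frac{\sum_\ell p_\ell T_\ell f_\ell}{\sum_\ell p_\ell T_\ell},\qquad
\sigma_n^2=\frac{\sum_\ell p_\ell T_\ell^2\,(f_\ell-\bar n)^2}{2\sum_\ell p_\ell T_\ell}\le\frac12\,\bar n(1-\bar n).\tag{9}
$$

The inequality uses $T_\ell^2\le T_\ell$ and $f_\ell^2\le f_\ell$. The spread is thus set by the transparency of a single channel. Adding more channels of the same kind does not average it out as long as $K\ll N$.

### 4.2 Closed form for two baths

In the two-bath model Eq. (7) is quadratic,

$$
\big[R_1+T_1zG\big]\big[R_2+T_2(z-1)G\big]=1,\tag{10}
$$

and it extends analytically to all $z\notin[0,1]$. An atom of $\mu$ at $0$ or $1$ would make one factor diverge while the other has a positive limit, so there is none. Near any $n\in(0,1)$ both roots are bounded. Hence $\mu$ has the density $[-\mathcal D]_+^{1/2}/[2\pi T_1T_2\,n(1-n)]$, where $[x]_+=\max(x,0)$ and

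$$
\mathcal D=\big[T_1R_2\,n+T_2R_1(1-n)\big]^2-4T_1T_2\,n(1-n)
$$

is the discriminant. This is a Wachter law [9]. In terms of the modular energy we obtain

$$
\begin{gathered}
\varrho_{\rm st}(\beta)=\int dE\,\nu(E)\,\varrho_E(\beta),\\
\varrho_E(\beta)=\frac{\Big[4T_1T_2-\big(T_1R_2\,e^{-\beta/2}+T_2R_1\,e^{\beta/2}\big)^2\Big]_+^{1/2}}{4\pi\,T_1T_2\cosh(\beta/2)} .
\end{gathered}\tag{11}
$$

By Theorem 1 the limit (1) exists weakly, in probability, and equals this density. For balanced baths, $\gamma=\tilde\gamma$, the local law reduces to

$$
\varrho_E(\beta)=\frac1{2\pi T_1}\left[\frac1{\cosh^2(\beta/2)}-R_1^2\right]_+^{1/2}.\tag{12}
$$

### 4.3 $T\ll1$: local semicircles

For $R_1R_2>0$ the square bracket in Eq. (11) equals $4T_1T_2\{1-R_1R_2\cosh^2[(\beta-\beta_c)/2]\}$, with $\beta_c=\ln(T_1R_2/T_2R_1)$. Let $\kappa_1,\kappa_2\to0$ at a fixed ratio. Then $T_\ell\simeq4\pi\kappa_\ell\nu$ and $\beta_c=\beta_0+O(\kappa_1)$. On the scale $\sqrt{\kappa_1}$ the local law becomes a semicircle centred at $\beta_0$, with the squared radius

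$$
4(T_1+T_2)\simeq\frac{8\pi s}{m}\,\nu(E).
$$

These are exactly the local semicircles found in Ref. [4] at small $s$. They were derived there for $m\gg1$, and they reappear here for $m\ll1$ when $s/m$ is small.

### 4.4 $T=1$: the arcsine law

If all baths are matched, Eq. (7) gives

$$
G(z)=\prod_\ell(z-f_\ell)^{-p_\ell}.\tag{13}
$$

The occupations are then distributed by the Markov–Krein transform [10] of the fillings of the channels. If a fraction $p\in(0,1)$ of the channels is full and the rest is empty, we get the generalised arcsine law

$$
\mu(dn)=\frac{\sin\pi p}{\pi}\,\frac{dn}{n^{1-p}(1-n)^{p}} .\tag{14}
$$

For $p=1/2$ the modular energies have the density $1/[2\pi\cosh(\beta/2)]$. The mean occupation $1/2$ is now the *least* likely value of $n$, and the orbitals accumulate near the empty and full states.

## 5 Deconfinement of the modular energies

This section concerns the two-bath model. Exchanging the two strengths reverses the sign of $\beta$, so it is enough to study the upper tail.

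Since $\operatorname{Re}(ig)\ge0$, we have $|1+i\kappa_2g|\le\max(1,\kappa_2/\kappa_1)\,|1+i\kappa_1g|$, and so $T_1/T_2\le e^{|\beta_0|}$. By Eq. (11), $\varrho_E(\beta)>0$ requires $T_2R_1e^{\beta/2}<2\sqrt{T_1T_2}$, and therefore

$$
R_1(E)<2\,e^{(|\beta_0|-\beta)/2}.\tag{15}
$$

Nearly empty orbitals come only from energies at which the drain is nearly matched.

### 5.1 The GUE: duality and the self-dual point

For the semicircle of radius $2$ we put $E=2\sin\varphi$. Then $\pi\nu=\cos\varphi$ and $|g|=1$, so that

$$
T_\ell=\frac{4\cos\varphi}{\kappa_\ell+\kappa_\ell^{-1}+2\cos\varphi}.\tag{16}
$$

The whole density $\varrho_{\rm st}$ is thus invariant under $\gamma\to4m^2/\gamma$, and separately under $\tilde\gamma\to4m^2/\tilde\gamma$.

The smallest reflection probability is $R_\ell(0)=[(1-\kappa_\ell)/(1+\kappa_\ell)]^2$. By Eq. (15), the support of $\varrho_{\rm st}$ is bounded above if $\gamma\ne2m$. At $\gamma=2m$ it is not, since for every large $\beta$ the local law (11) is positive near $E=0$. In the same way the support is bounded below if and only if $\tilde\gamma\ne2m$.

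For balanced baths the edges $\pm b_e$ follow from Eq. (12),

$$
\cosh\frac{b_e}2=\left(\frac{2m+\gamma}{2m-\gamma}\right)^2 .\tag{17}
$$

They diverge logarithmically at the self-dual point $\gamma=2m$. There $R_1=\tan^2(\varphi/2)\simeq E^2/16$ near the band centre. The substitution $E=4y/\sqrt{\cosh(\beta/2)}$ gives, for $|\beta|\to\infty$,

$$
\varrho_{\rm st}(\beta)\simeq\frac{2}{\pi^2\cosh^{3/2}(\beta/2)}\int_{-1}^1dy\,\sqrt{1-y^4}\simeq\frac{4\,\Gamma(1/4)^2}{3\pi^{5/2}}\;e^{-3|\beta|/4}.\tag{18}
$$

### 5.2 The heaviest possible tail

The tail (18) is lighter than the tail $e^{-|\beta|/2}$ of the arcsine law, because the GUE is matched at one energy only. One may try to design a density of states that is matched across the band. The next result shows how far this can succeed.

**Theorem 2.** *Fix $\kappa_1$ and $\kappa_2$, and let $\varrho_{\rm st}$ be the limiting density (11). As $|\beta|\to\infty$,*

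$$
\sup_\nu\,\varrho_{\rm st}(\beta)=\big[1+o(1)\big]\,\frac{8\cosh(\beta_0/2)}{\pi\,|\beta|}\;e^{-|\beta|/2},\tag{19}
$$

*where for each $\beta$ the supremum runs over all probability densities $\nu$.*

Every such $\nu$ is realised by a Hamiltonian obeying (c), for instance one with independent levels. The factor $1/|\beta|$ comes from causality, which ties $\lambda$ to $\nu$ and implies the Bode–Fano inequality [11]

$$
\int dE\,\ln\frac1{R_\ell(E)}\le4\pi\kappa_\ell .\tag{20}
$$

The energies that satisfy Eq. (15) therefore fill a set of length at most about $8\pi\kappa_1/\beta$. On this set matching forces $\nu\simeq1/\pi\kappa_1$, so it holds at most a fraction of about $8/\beta$ of the levels. Appendix E proves this bound and constructs densities that attain it.

## 6 Number fluctuations and entropy

The particle number is a sum of independent Bernoulli variables, with $\operatorname{Var}\hat N=\sum_jn_j(1-n_j)$. For balanced baths in the two-bath model $\bar n=1/2$ at every energy. By Eqs. (8) and (9), the relative suppression below the binomial value $N/4$ tends to

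$$
\delta_N=\frac12\int dE\,\nu(E)\,T_1(E)\le\frac12 .\tag{21}
$$

For the GUE, Eq. (16) shows that $\delta_N$ increases up to $\gamma=2m$ and decreases beyond it. Its maximum is

$$
\frac2\pi\int_{-\pi/2}^{\pi/2}\frac{\cos^3\varphi\,d\varphi}{1+\cos\varphi}=3-\frac8\pi\approx0.454 .
$$

At $m\gg1$ the largest value is $1/2m$ [4].

The arcsine law is also extremal for the entropy, for any number of baths. Suppose $0<\bar n<1$. Equation (7) continues through $z=\infty$ to $z<0$, where all its factors remain positive. Concavity of the logarithm gives $\ln(1-T+Ty)\ge T\ln y$ for $y>0$, and $\ln|z-f|\ge(1-f)\ln|z|+f\ln|z-1|$ for real $z\notin[0,1]$. Inserting both in Eq. (7), we find

$$
\int\frac{\mu(dn)}{|z-n|}\le|z|^{\bar n-1}\,|z-1|^{-\bar n},\qquad z\in\mathbb R\setminus[0,1].\tag{22}
$$

The right-hand side is the same integral for the law (14) with $p=\bar n$, which has the same mean as $\mu$. We now apply the representation

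$$
n\ln n=\int_0^\infty dt\,\Big[\frac n{1+t}-1+\frac t{n+t}\Big]
$$

to $n$ and to $1-n$. It shows that the entropy of $\mu$ is at least that of this arcsine law, which is a Beta integral:

$$
-\int\mu(dn)\,\big[n\ln n+(1-n)\ln(1-n)\big]\ge1-\bar n\,\mathsf H_{\bar n}-(1-\bar n)\,\mathsf H_{1-\bar n}.\tag{23}
$$

Here $\mathsf H_x=\int_0^1dt\,(1-t^x)/(1-t)$ is the harmonic number. If all $\kappa_\ell$ are equal, $\bar n$ does not depend on $E$, and Eq. (23) bounds the limiting entropy per mode of the whole grain. For the balanced two-bath model this entropy is at least $2\ln2-1$, for every Hamiltonian obeying (c).

## 7 Relation to earlier work

The model was introduced by Thompson and Kamenev [2]. The results of Parfenov and Burmistrov [4] and ours cover opposite ends of the range of $m$, and they agree at weak coupling (Sec. 4.3). Their confinement bounds are not contradicted, since they assume $m>1$. Our results show that both the confinement and the monotonic growth of the width with the rates fail at few channels per level. Costa *et al.* [3] observed a non-monotonic purity at small $m$ in a related model of class D, and treated its steady state perturbatively at weak and strong dissipation. The symmetry $\kappa\to1/\kappa$ of Eq. (16) is familiar from resonance trapping [5,6].

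The closest precursor of Eq. (7) is the work of Jordan, Sukhorukov and Pilgram [7]. They obtained the statistics of the instantaneous charge of a chaotic cavity from a classical stochastic path integral, which takes the noise of the contacts as its input. To compare, let $\Phi(\chi)=\int\mu(dn)\ln[1+(e^\chi-1)n]$ be the generating function of the particle number per mode, and let $x=\Phi'(\chi)$. With $z=1/(1-e^\chi)$, Eq. (7) becomes

$$
\sum_\ell p_\ell\ln\Big\{1+T_\ell\big[f_\ell(1-x)(e^\chi-1)+x(1-f_\ell)(e^{-\chi}-1)\big]\Big\}=0 .\tag{24}
$$

This is the zero-energy condition of their path integral for binomial contacts. As a semiclassical statement about the charge, the equation is therefore due to them. Theorem 1 proves it for coherent dynamics with a fixed Hamiltonian and identifies the spectrum behind it. We have not found this derivation, the density (11), or the bounds (19) and (23) in the literature.

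The proof borrows two ideas. The first is the equivalence of Hamiltonian and unitary models of chaotic scattering [12,13]. We prove the many-energy version that we need. The second is that powers of one Haar unitary act as free copies, which underlies the work of Haagerup and Larsen [14]. Zavatone-Veth [15] used a related gauge symmetry to solve the discrete Lyapunov equation for a Ginibre matrix, and found that his method does not close in continuous time. Here the localisation in energy is what reduces continuous time to discrete time. The limit of our stroboscopic steady state is a free perpetuity in the sense of Ref. [16].

Finally, a uniform average of the law (14) over $p\in(0,1)$ gives the modular density $1/(\pi^2+\beta^2)$. This coincides with the spectrum of the driven quantum symmetric simple exclusion process [17].

## 8 Conclusion

For $1\ll K\ll N$ and under assumptions (a)–(c), the occupations of a grain with random gain and loss are described at each energy by the product equation (7). Their spread is controlled by the transmission coefficients. In the two-bath model the local law passes from a semicircle to the arcsine law as the baths become matched.

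For the GUE, matching occurs at the self-dual rate $2m$, where the support of $\varrho_{\rm st}$ becomes unbounded. No density of states can produce a tail heavier than Eq. (19), and the constant in this bound is sharp. For balanced baths the number variance stays at or above half of its binomial value, and the entropy per mode at or above $2\ln2-1$.

All these statements concern limiting densities. They do not locate the extreme $\beta_j$ of a finite sample, since $o(N)$ orbitals are invisible in Eq. (1). They also leave open the case of a fixed number of channels.

## Appendix A. The moments in terms of the scattering matrix

Throughout the Appendices $\operatorname{tr}_K=K^{-1}\operatorname{tr}$ and $\operatorname{tr}_N=N^{-1}\operatorname{tr}$, and $\langle\cdots\rangle$ is the disorder average.

For $\operatorname{Im}\omega>0$ define

$$
Z(\omega)=\tfrac i2B^\dagger(\omega-H_0)^{-1}B,\qquad S=\frac{1-Z}{1+Z}.
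$$

Since $Z+Z^\dagger\ge0$, both $S$ and $(1+Z)^{-1}$ are contractions. The scattering states are

$$
\psi(\omega)=(\omega-H)^{-1}B=(\omega-H_0)^{-1}B\,(1+Z)^{-1}.\tag{A.1}
$$

Let a prime denote the argument $\omega'$. We have

$$
1-S^\dagger S'=2(1+Z^\dagger)^{-1}(Z^\dagger+Z')(1+Z')^{-1},\tag{A.2}
$$

and the resolvent identity for $H_0$ then gives

$$
\psi^\dagger\psi'=\frac{1-S^\dagger S'}{i(\bar\omega-\omega')}.\tag{A.3}
$$

Fix $\delta>0$ and put $\eta=\epsilon\delta$. Let $C_\eta$ be the integral (3) with an extra factor $e^{-2\eta t}$, and let $I_\eta$ be $C_\eta$ for $f=1$. For $f=1$ and $\eta=0$ the integrand is $-\partial_t(e^{-iHt}e^{iH^\dagger t})$, so $I_0\le1$. Hence

$$
0\le C_\eta\le I_\eta\le1,\qquad 0\le C-C_\eta\le1-I_\eta .\tag{A.4}
$$

By Plancherel's theorem $C_\eta=\int\frac{dE}{2\pi}\,\psi f\psi^\dagger$, with $\psi=\psi(E+i\eta)$. We introduce the local moments

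$$
d_0(E)=\frac{\operatorname{tr}\psi^\dagger\psi}{2\pi N},\qquad d_k(E)=\frac{\operatorname{tr}f\psi^\dagger C_\eta^{k-1}\psi}{2\pi N}\quad(k\ge1).
$$

Note that $d_0$ is $d_1$ for $f=1$. Equation (A.3) gives $\|\psi\|^2\le1/2\eta$, and therefore

$$
0\le d_k\le d_0\le\frac1{4\pi\delta},\qquad\int dE\,d_0=\operatorname{tr}_NI_\eta .\tag{A.5}
$$

Inserting the integral for $C_\eta$ and using Eq. (A.3), we obtain for $k\ge1$

$$
d_k(E)=\int dx_2\cdots dx_k\;\operatorname{tr}_K\prod_{a=1}^k\frac{f\,(1-S_a^\dagger S_{a+1})}{2\pi\,[2\delta+i(x_a-x_{a+1})]},\tag{A.6}
$$

where $S_a=S\big(E+\epsilon(x_a+i\delta)\big)$ and $x_1=x_{k+1}=0$. For $k=1$ there is no integral.

Each factor in Eq. (A.6) has norm at most $w(x_a-x_{a+1})$, where $w(x)={\rm const}/(\delta+|x|)$. For $k\ge2$ put $q=k/(k-1)>1$, so that $w\in L^q$. By Young's convolution inequality, the region where some $|x_a-x_{a+1}|$ exceeds $A$ contributes at most

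$$
k\,\|w\|_q^{k-1}\,\big\|w\,\mathbf 1_{|x|>A}\big\|_q .\tag{A.7}
$$

This tends to zero as $A\to\infty$, uniformly in $N$. It is thus enough to find the limit of the integrand at fixed $x_2,\dots,x_k$.

## Appendix B. Local statistics of the scattering matrix

### B.1 Weighted Wishart matrices

Fix a number $g=\lambda-i\pi\nu$ with $\nu>0$. Let $v_1,\dots,v_N$ be independent standard complex Gaussian vectors in $\mathbb C^K$, with $K\to\infty$. For $\operatorname{Im}\zeta>0$ put

$$
X(\zeta)=\frac1K\sum_{j=1}^Na_j(\zeta)\,v_jv_j^\dagger,\qquad Z=\sqrt\kappa\,X\sqrt\kappa,\qquad S=\frac{1-Z}{1+Z}.\tag{B.1}
$$

We call the non-random weights $a_j$ *admissible* if the following hold.

1. For each $\zeta$, $\operatorname{Re}a_j(\zeta)\ge0$, and $|a_j(\zeta)|$ is bounded uniformly in $j$ and $N$.
2. For each $\zeta$, $K^{-1}\sum_ja_j(\zeta)\to ig$.
3. For every product of two or more factors $a_j(\zeta_b)$ or their conjugates, $K^{-1}\sum_j$ of the product tends to $\nu\int dx$ of the same product with $a_j(\zeta)$ replaced by $i/(\zeta-x)$.

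**Lemma.** *For admissible weights, $\|X(\zeta)\|$ is bounded by a constant with probability tending to one. The trace $\operatorname{tr}_K$ of any fixed word in $f$, $S(\zeta_b)$ and $S(\zeta_b)^\dagger$ converges in probability. Its limit depends only on the word, on $g$ and on $(p_\ell,\kappa_\ell,f_\ell)$.*

*Proof.* For a unit vector $e$, the numbers $|v_j^\dagger e|^2$ are independent standard exponential variables. Both $\max_j|a_j|$ and $K^{-1}\sum_j|a_j|^2$ are bounded. Bernstein's inequality [18] therefore bounds the probability of $|e^\dagger Xe-K^{-1}\sum_ja_j|>t$ by $4e^{-cK\min(t,t^2)}$, with $c>0$. We apply this with a large $t$ on a $\frac14$-net of the unit sphere, which has at most $9^{2K}$ points. This bounds the Hermitian and anti-Hermitian parts of $X$.

Next let $X_1,\dots,X_q$ be matrices (B.1) or their adjoints, with weights $a_j^{(1)},\dots,a_j^{(q)}$. Let $D_1,\dots,D_q$ be diagonal matrices with fixed values on each bath. Wick's theorem gives

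$$
\big\langle\operatorname{tr}_KX_1D_1\cdots X_qD_q\big\rangle=\sum_{\sigma}K^{|\sigma|+|\sigma^{-1}\tau|-q-1}\prod_{c\in\sigma}\Big(\frac1K\sum_j\prod_{b\in c}a_j^{(b)}\Big)\prod_{c\in\sigma^{-1}\tau}\operatorname{tr}_K\prod_{b\in c}D_b .
$$

Here $\sigma$ runs over the permutations of $q$ elements, $\tau=(1\,2\cdots q)$, $c$ runs over cycles, and $|\sigma|$ counts them. The exponent of $K$ is never positive [19], and every other factor converges by admissibility and (a). The ratio $N/K$ does not appear. For a product of two traces, the permutations that connect them carry a factor $O(K^{-2})$ [19], so the variance vanishes. Traces of polynomials therefore converge in probability, with limits of the stated kind.

Finally, let $\|Z\|\le A$ and $t=(1+A)^{-2}$. Since $Z+Z^\dagger\ge0$, we have $\|1-t(1+Z)\|^2\le1-t$. The series $(1+Z)^{-1}=t\sum_{r\ge0}[1-t(1+Z)]^r$ then approximates $S$ by polynomials in $Z$, uniformly in $N$. ∎

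### B.2 The weights of the Hamiltonian model

Convergence in probability can be checked along subsequences. We may therefore assume that Eq. (5) holds almost surely, condition on $H_0$, and pass to further subsequences when needed.

In the eigenbasis of $H_0$, the matrix $Z(E+\epsilon\zeta)$ has the form (B.1) with

$$
a_j(\zeta)=\frac{i}{\zeta-y_j},\qquad y_j=\frac{E_j-E}{\epsilon},\qquad\frac1K\sum_ja_j(\zeta)=i\,g_N(E+\epsilon\zeta),
$$

where $E_j$ are the levels. Condition 1 is clear.

For real $x$, the function $E\mapsto g_N(E+\epsilon x+i\epsilon)$ is the boundary value of the resolvent of the density $\nu_N(\cdot+\epsilon x)$. This density tends to $\nu$ in $L^1$. By Kolmogorov's inequality, the Hilbert transform of an integrable function $u$ exceeds $t$ in modulus on a set of measure at most ${\rm const}\cdot\|u\|_1/t$. Hence $g_N(E+\epsilon x+i\epsilon)\to g(E)$ in measure. Along a subsequence this holds for almost every $E$ and all rational $x$.

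The functions $\zeta\mapsto g_N(E+\epsilon\zeta)$ take values in a half-plane and form a normal family. By Vitali's theorem they tend to the constant $g(E)$ locally uniformly. This is condition 2, and it also shows that all their derivatives tend to zero.

For condition 3 we expand the product in partial fractions in $y_j$. A simple fraction $1/(\zeta-y_j)$ contributes $\lambda\mp i\pi\nu$ for $\operatorname{Im}\zeta\gtrless0$, and the higher powers contribute zero. The product decays at least as $y_j^{-2}$, so the coefficients of the simple fractions sum to zero and $\lambda$ cancels. What remains is the required integral.

The weights are thus admissible for almost every $E$ with $\nu(E)>0$. By the Lemma and Eq. (A.7), $d_k(E)$ converges in probability. Its limit $\mathcal I_k$ is the integral (A.6) with the traces replaced by the limits in the Lemma.

## Appendix C. The stroboscopic model

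We now compute $\mathcal I_k$. The energy is fixed, so $g$, $\lambda$ and $\nu>0$ are numbers. In this appendix $N$, $K$ and $\epsilon=K/N$ refer to an auxiliary system, and we are free to choose them, keeping $K_\ell/K\to p_\ell$.

### C.1 Definition

Define the diagonal $K\times K$ matrices

$$
y=\pi\nu\kappa,\qquad r=\frac{1+i\kappa\bar g}{1+i\kappa g},\qquad t=\frac{2\sqrt y}{1+i\kappa g}.
$$

They satisfy $1-r=t\sqrt y$ and $|t|^2=1-|r|^2=T$, where $T$ is the diagonal matrix of the coefficients (6). Let $J$ consist of the first $K$ columns of the $N\times N$ identity, and put $\Lambda=1-J(1-r)J^\dagger$. Let $U$ be a Haar unitary matrix and $\rho=e^{-4\pi\nu\epsilon\delta}$. The auxiliary steady state is

$$
C_U=\sum_{a\ge0}\rho^a\,(U\Lambda)^a\,U\,JTfJ^\dagger\,U^\dagger\,(\Lambda^\dagger U^\dagger)^a .\tag{C.1}
$$

Since $\Lambda\Lambda^\dagger+JTJ^\dagger=1$, we have $0\le C_U\le1$. Moreover,

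$$
U^\dagger C_UU=\rho\,\Lambda C_U\Lambda^\dagger+JTfJ^\dagger .\tag{C.2}
$$

### C.2 The spectrum

*A determinant identity.* Fix $z>1$. If all $T_\ell<1$, then for any matrix $A$

$$
z-\rho\Lambda A\Lambda^\dagger-JTfJ^\dagger=\Lambda\Big[z-\rho A+J\,\frac{T(z-f)}{1-T}\,J^\dagger\Big]\Lambda^\dagger .
$$

We take determinants and use $|\det\Lambda|^2=\det(1-T)$ and Sylvester's identity. At fixed $A$ with $0\le A\le1$ the result extends to $T_\ell=1$ by continuity in $r$. For $A=C_U$, Eq. (C.2) turns it into

$$
\frac{\det(z-C_U)}{\det(z-\rho C_U)}=\det\big[1-T+T(z-f)\,J^\dagger YJ\big],\qquad Y=(z-\rho C_U)^{-1}.\tag{C.3}
$$

*Freeness.* Let $N\to\infty$ at fixed $\epsilon$. We use the theorem that a Haar unitary matrix is almost surely asymptotically free from any bounded family of deterministic matrices with a limiting joint distribution [20]. We apply it to the algebra $\mathcal A$ generated by the identity and the projections onto the $L$ groups of coupled modes.

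The algebras $U^a\mathcal AU^{-a}$, $a=0,1,2,\dots$, are then asymptotically free as well. Indeed, an alternating product of their centred elements is an alternating word in centred elements of $\mathcal A$ and non-zero powers of $U$. With $\Lambda_a=U^a\Lambda U^{-a}$, the term $a$ of Eq. (C.1) equals

$$
\rho^a\,\Lambda_1\cdots\Lambda_a\,\big(U^{a+1}JTfJ^\dagger U^{-a-1}\big)\,\Lambda_a^\dagger\cdots\Lambda_1^\dagger .
$$

It involves only copies of $\mathcal A$ with a positive index. The series converges in norm uniformly in $N$, because $\rho<1$. So $C_U$ has a limiting distribution $\mu^{(\epsilon)}$ and is asymptotically free from $JJ^\dagger\in\mathcal A$.

For $Y^\circ=Y-\operatorname{tr}_NY$, freeness gives $\lim\operatorname{tr}_N(JJ^\dagger Y^\circ)^2=\epsilon^2\lim\operatorname{tr}_N(Y^\circ)^2$. Therefore

$$
\lim_{N\to\infty}\operatorname{tr}_K\big(J^\dagger YJ-\operatorname{tr}_NY\big)^2\le\frac{\epsilon}{(z-1)^2}.\tag{C.4}
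$$

*The limit $\epsilon\to0$.* We apply $K^{-1}\ln$ to Eq. (C.3) and let $N\to\infty$. Let $G$ be the resolvent of $\mu^{(\epsilon)}$. The left-hand side becomes

$$
\frac1\epsilon\int\mu^{(\epsilon)}(dn)\,\ln\frac{z-n}{z-\rho n}=-4\pi\nu\delta\,(zG-1)+O(\epsilon).
$$

On the right-hand side the matrix can be replaced by the Hermitian matrix $1-T+\Theta J^\dagger YJ\Theta$, with $\Theta=\sqrt{T(z-f)}$, which has the same determinant. Since $Y\ge1/z$, this matrix is at least $1-1/z$. The same holds with the scalar $\operatorname{tr}_NY$ in place of $J^\dagger YJ$. On such matrices $\operatorname{tr}_K\ln$ is Lipschitz in the normalised Hilbert–Schmidt norm. By Eq. (C.4), passing to the scalar costs $O(\sqrt\epsilon)$. The scalar itself tends to $G+O(\epsilon)$.

Every weak limit point of $\mu^{(\epsilon)}$ as $\epsilon\to0$ therefore satisfies

$$
\sum_\ell p_\ell\ln\big[1-T_\ell+T_\ell(z-f_\ell)G\big]+4\pi\nu\delta\,(zG-1)=0,\qquad z>1.\tag{C.5}
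$$

The left-hand side is strictly increasing in $G>0$, also for $\delta=0$. So $G(z)$ is determined for all $z>1$, and $\mu^{(\epsilon)}$ converges to a measure $\mu_{E,\delta}$.

By the same argument, $\mu_{E,\delta}$ converges as $\delta\to0$ to the unique measure obeying Eq. (7). All values $T_\ell\in(0,1]$ can be obtained with $g=-i$ and suitable $\kappa_\ell$. This proves the first assertion of Theorem 1.

### C.3 Comparison with the Hamiltonian model

For $\operatorname{Im}\omega>0$ put $\xi=e^{i\omega}$ and

$$
F=J^\dagger\frac{1+\xi U}{1-\xi U}J,\qquad Z_U=i\lambda\kappa+\sqrt y\,F\sqrt y,\qquad S_U=\frac{1-Z_U}{1+Z_U},\qquad\psi_U=(1-\xi U\Lambda)^{-1}UJt .
$$

The relations $1-r=t\sqrt y$ and $2\sqrt y=t(1+i\lambda\kappa+y)$ give

$$
(1-\xi U\Lambda)(1-\xi U)^{-1}UJ\,2\sqrt y=UJ\Big[1+(1-r)\frac{F-1}2\Big]2\sqrt y=UJt\,(1+Z_U).
$$

Hence $\psi_U=2(1-\xi U)^{-1}UJ\sqrt y\,(1+Z_U)^{-1}$. We also have

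$$
F^\dagger+F'=2(1-\bar\xi\xi')\,J^\dagger(1-\bar\xi U^\dagger)^{-1}(1-\xi'U)^{-1}J .
$$

Together with Eq. (A.2), these relations yield the analogue of Eq. (A.3),

$$
\psi_U^\dagger\psi_U'=\frac{1-S_U^\dagger S_U'}{1-\bar\xi\xi'} .
$$

We set $\omega=2\pi\nu\epsilon\zeta$ with $\zeta=x+i\delta$, so that $|\xi|^2=\rho$ and $x$ lives on a circle of length $1/\nu\epsilon$. Parseval's identity turns Eq. (C.1) into $C_U=\nu\epsilon\int dx\,\psi_Uf\psi_U^\dagger$. A common shift of all the $x$ multiplies $U$ by a phase and preserves its distribution. We may thus fix $x_1=x_{k+1}=0$ in the average and obtain

$$
\nu\,\big\langle\operatorname{tr}_NC_U^k\big\rangle=\int dx_2\cdots dx_k\,\Big\langle\operatorname{tr}_K\prod_{a=1}^k\frac{\nu\epsilon\,f\,(1-S_{U,a}^\dagger S_{U,a+1})}{1-\rho\,e^{-2\pi i\nu\epsilon(x_a-x_{a+1})}}\Big\rangle .\tag{C.6}
$$

As $\epsilon\to0$ the scalar kernel tends to that of Eq. (A.6). Each factor is bounded by $w$ of the distance on the circle. Young's inequality holds on the circle too, so the uniform estimate (A.7) applies.

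It remains to apply the Lemma. The eigenvectors of $U$ are Haar distributed and independent of its eigenvalues $e^{-i\theta_j}$. In this eigenbasis $J$ is distributed as $V(V^\dagger V)^{-1/2}$. Thus $Z_U$ is distributed as $\sqrt\kappa\,(V^\dagger V)^{-1/2}X(V^\dagger V)^{-1/2}\sqrt\kappa$, jointly in $\zeta$, where $X$ has the form (B.1) with

$$
a_j(\zeta)=a\Big(\zeta,\frac{\theta_j}{2\pi\nu\epsilon}\Big),\qquad a(\zeta,x)=i\lambda\epsilon+i\pi\nu\epsilon\cot\big[\pi\nu\epsilon(\zeta-x)\big].
$$

On the period $|x|\le1/2\nu\epsilon$ the function $a$ has a positive real part and satisfies $\nu\int a\,dx=ig$. It obeys $|a|\le{\rm const}/(1+|x|)$ and $|\partial_xa|\le{\rm const}/(1+x^2)$, and it tends to $i/(\zeta-x)$ as $\epsilon\to0$.

We take $\epsilon=\frac12,\frac13,\dots$ and choose $N=N(\epsilon)$ so large that three conditions hold:

- $K\ge1/\epsilon$.
- The averages $\langle\operatorname{tr}_NC_U^k\rangle$ with $k\le1/\epsilon$ are within $\epsilon$ of the moments of $\mu^{(\epsilon)}$.
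- With probability at least $1-\epsilon^2$, the empirical distribution function of the $\theta_j$ is within $\epsilon^2$ of the uniform one.

By the Borel–Cantelli lemma the last event holds almost surely for all small $\epsilon$. The sums $K^{-1}\sum_j$ in conditions 2 and 3 then differ from $\nu\int dx$ by $O(\epsilon)$, because the summands have bounded total variation. By dominated convergence the weights are admissible.

Since $K\to\infty$ and $K/N\to0$, we have $\|V^\dagger V-1\|\to0$ in probability [18]. The factors $(V^\dagger V)^{-1/2}$ therefore change $Z_U$ and $S_U$ by $o(1)$ in norm. By the Lemma, the traces in Eqs. (C.6) and (A.6) have the same limits. We conclude that

$$
\mathcal I_k=\nu\int\mu_{E,\delta}(dn)\,n^k,\qquad k\ge1.\tag{C.7}
$$

For $f=1$, the order $1/z$ of Eq. (C.5) gives the limit of $d_0$,

$$
\mathcal I_0=\frac{\nu\,\bar T}{\bar T+4\pi\nu\delta},\qquad\bar T=\sum_\ell p_\ell T_\ell>0.\tag{C.8}
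$$

## Appendix D. Removal of the uniform loss

By polynomial approximation it suffices to prove Eq. (8) for $h(n)=n^k$ and $|\phi|\le1$. The case $k=0$ follows from Eq. (5), so let $k\ge1$.

Fix $\vartheta>0$ and a bounded set $\Omega\subset\{\nu>0\}$ with $\int_\Omega\nu>1-\vartheta$. By Eq. (C.8), $\int_\Omega\mathcal I_0>1-2\vartheta$ for all small $\delta$. The local moments are bounded by Eq. (A.5) and converge in probability for almost every $E\in\Omega$. Hence $\int_\Omega|d_k-\mathcal I_k|\to0$ in probability, and likewise for $d_0$. With probability tending to one,

$$
\operatorname{tr}_N(1-I_\eta)+\int_{\Omega^c}dE\,d_0=1-\int_\Omega dE\,d_0<3\vartheta .\tag{D.1}
$$

Both terms on the left are non-negative. The first controls the effect of the uniform loss, and the second the energies outside $\Omega$.

By Eq. (A.4), replacing $C$ by $C_\eta$ changes $\operatorname{tr}_N\phi(H_0)C^k$ by at most $k\operatorname{tr}_N(1-I_\eta)\le3k\vartheta$. Next,

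$$
\operatorname{tr}_N\phi(H_0)C_\eta^k=\int\frac{dE}{2\pi N}\operatorname{tr}\big[f\psi^\dagger C_\eta^{k-1}\phi(H_0)\psi\big].
$$

The integrand is at most $d_0$ in modulus, so $\Omega^c$ contributes at most $3\vartheta$.

On $\Omega$ we replace $\phi(H_0)$ by $\phi(E)$. Equation (A.1) gives $\|[\phi(H_0)-\phi(E)]\psi\|\le{\rm Lip}(\phi)\,\|B\|$, and $\|B\|$ is bounded in probability. Since $\|\psi\|\le(2\epsilon\delta)^{-1/2}$ and the trace has $K$ terms, the error is $O(\sqrt{\epsilon/\delta})$ and vanishes in the limit.

With probability tending to one we thus have

$$
\Big|\operatorname{tr}_N\phi(H_0)C^k-\int_\Omega dE\,\nu(E)\phi(E)\int\mu_{E,\delta}(dn)\,n^k\Big|\le(3k+4)\,\vartheta .
$$

Letting $\delta\to0$ and then $\vartheta\to0$ gives Eq. (8). This completes the proof of Theorem 1. ∎

## Appendix E. The heaviest tail: proof

We take $\beta\to+\infty$. All $o(1)$ terms below are uniform in $\nu$.

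*The Bode–Fano inequality.* Let $g(\omega)$ be the resolvent of $\nu$. The function

$$
\mathcal S(\omega)=\frac{1-i\kappa_1g(\omega)}{1+i\kappa_1g(\omega)}\tag{E.1}
$$

is analytic and bounded by one in the upper half-plane. It satisfies $|\mathcal S(E+i0)|^2=R_1(E)$ and $\mathcal S(iy)=1-2\kappa_1/y+o(1/y)$ as $y\to\infty$. The logarithm of the modulus of a bounded analytic function is at most the Poisson integral of its boundary values. Hence

$$
\frac1{2\pi}\int dE\,\frac{y^2}{E^2+y^2}\,\ln\frac1{R_1(E)}\le y\,\ln\frac1{|\mathcal S(iy)|}.
$$

The limit $y\to\infty$ gives Eq. (20) by monotone convergence.

*Upper bound.* Only the energies satisfying Eq. (15) contribute to $\varrho_{\rm st}(\beta)$. By Eq. (20), they form a set of measure at most $[1+o(1)]\,8\pi\kappa_1/\beta$. On this set $R_1=o(1)$, so $i\kappa_1g=1+o(1)$ and

$$
\nu=\frac{1+o(1)}{\pi\kappa_1},\qquad T_1=1+o(1),\qquad T_2=\frac{1+o(1)}{\cosh^2(\beta_0/2)} .\tag{E.2}
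$$

Dropping the subtracted square in Eq. (11), we find

$$
\varrho_E(\beta)\le\frac1{2\pi\sqrt{T_1T_2}\,\cosh(\beta/2)}=[1+o(1)]\,\frac{\cosh(\beta_0/2)}\pi\,e^{-\beta/2}.\tag{E.3}
$$

Multiplying the measure of the set, the value of $\nu$ and this bound gives the upper bound in Eq. (19).

*Lower bound.* We use the rectangular reflection profile, which is known to saturate the Bode–Fano inequality [11]. Define $q$ by $e^{-2q}=e^{-\beta/2}/\beta$, and put

$$
a=\frac{\pi\kappa_1}q,\qquad\mathcal S(\omega)=\exp\Big[-\frac{iq}\pi\ln\frac{\omega+a}{\omega-a}\Big].
$$

In the upper half-plane the imaginary part of the logarithm lies in $(-\pi,0)$, so $|\mathcal S|<1$. On the interval $|E|<a$ we have $|\mathcal S(E+i0)|^2=e^{-2q}$. At infinity $\mathcal S\simeq1-2i\kappa_1/\omega$.

Solving Eq. (E.1) for $g$ gives an analytic function with $\operatorname{Im}g<0$ and $g\simeq1/\omega$. It is therefore the resolvent of a probability measure. For every $\eta>0$, $g(\omega+i\eta)$ is the resolvent of a probability density, which is allowed in the supremum. We let $\eta\to0$ and apply Fatou's lemma on $|E|<a$. This yields

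$$
\sup_\nu\varrho_{\rm st}(\beta)\ge\int_{-a}^adE\,\nu(E)\,\varrho_E(\beta),
$$

with the integrand evaluated from $g(E+i0)$.

On this interval $R_1=e^{-\beta/2}/\beta$, so Eq. (E.2) holds. The subtracted square in Eq. (11) is at most $(e^{-\beta/2}+1/\beta)^2=o(1)$, so Eq. (E.3) is an asymptotic equality. The length of the interval is $2a=[1+o(1)]\,8\pi\kappa_1/\beta$. The lower bound thus coincides with the upper one, which proves Theorem 2. ∎
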